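# Convergence of Poisson Dependency Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependency network (DN) is trained one conditional distribution at a time, and it acquires a joint distribution only if its Gibbs sampler converges. But can we tell whether it does? We prove that for Poisson DNs no algorithm can. From any two-counter machine we construct a graph with signed edges. For all coefficients with these signs, the unordered Gibbs sampler has a stationary distribution if the machine halts, and escapes to infinity otherwise. The problem remains undecidable for networks fitted to data by maximum pseudo-likelihood, and no computable burn-in suffices for all networks that do converge. The proof shows that the iterated logarithms of the counts behave like clocks, which can compute reliably despite the Poisson noise and the random order of updates.

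## 1 Introduction

Dependency networks (Heckerman et al., 2000) reduce the training of a graphical model to one regression per variable, which makes them attractive for large data sets. Molina, Munteanu and Kersting (2017) asked how far the training data can be compressed. They found small coresets for Gaussian DNs and ruled them out for the Poisson loss. Like other work in this area, they obtain a joint distribution from the trained conditionals through a result of Bengio et al. (2014), which assumes that the unordered Gibbs sampler converges. In this paper, we ask when that assumption holds.

For finite ranges and positive conditionals it always holds. For Poisson conditionals with symmetric coefficients there is a classical test: a joint distribution exists exactly when no interaction is positive (Besag, 1974). Real counts often depend on each other positively, and modeling this is a main purpose of Poisson DNs (Allen and Liu, 2013; Hadiji et al., 2015). One would therefore like a replacement for Besag's test.

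We show that there is none: *it is undecidable whether a Poisson DN defines a distribution at all.* No fine-tuning is involved, since the behavior of our networks depends only on the signs of their coefficients. In particular, the obstacle persists with unlimited memory and exact training.

Recent work on inconsistent conditionals studies the geometry of the stationary distribution (Takabatake and Akaho, 2026) and the complexity of testing compatibility, some versions of which are PSPACE-complete (Emerson, 2026). The results closest to ours show that stability is undecidable for constrained random walks (Gamarnik, 2002), queueing networks (Gamarnik and Katz, 2009) and saturated linear systems (Blondel et al., 2001). Those constructions can prescribe deterministic moves. In a Poisson DN, any update can return any count, every state is reachable, and the update order is random. Moreover, a variable cannot read its own value, and passing a value on exponentiates it.

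Our main contribution is a way to compute under these conditions. We borrow the recursion idea of Hooper (1966), the stack encoding of Siegelmann and Sontag (1995), and their combination by Blondel et al. (2001). Computing with constant speeds and crossing times appears in Asarin et al. (1995) and Maass (1997). Our last step is a state-dependent drift argument in the sense of Meyn and Tweedie (1994).

We first recall DNs and state the result. We then build clocks from counts, prepare the program to be simulated, and prove the theorem. We end with its consequences for trained networks.

## 2 Dependency Networks

A *Poisson DN* on $d$ count variables consists of the conditionals

$$x_i\mid x_{\setminus i}\sim \mathrm{Poi}(\lambda_i),\qquad \lambda_i=\exp\Big(\gamma_{i0}+\sum_{j\ne i}\gamma_{ij}x_j\Big).$$

A parent $j$ *excites* $i$ if $\gamma_{ij}>0$ and *inhibits* $i$ if $\gamma_{ij}<0$. These edges form the *signed graph* of the network.

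The *unordered Gibbs sampler* repeatedly picks $i$ uniformly at random and redraws $x_i$ from its conditional. It is an irreducible, aperiodic Markov chain on $\mathbb N_0^d$. Hence it has a stationary distribution exactly when it is positive recurrent, and then it approaches that distribution from every state. In this case we say that the network *converges*.

It is undecidable whether a two-counter machine halts when started with empty counters (Minsky, 1967). We reduce from this problem.

**Theorem 1.** *From a two-counter machine $M$ one can compute a signed graph such that, for every Poisson DN with this signed graph and arbitrary intercepts, the unordered Gibbs sampler is positive recurrent if $M$ halts and transient otherwise. In particular, convergence is undecidable for coefficients in $\{-1,0,1\}$ and zero intercepts.*

## 3 Clocks in Dependency Networks

Fix a network. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it, but not on the state or the time horizon. One unit of time consists of $d$ updates.

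We measure a count by its *height*,

$$h(x)=x\quad(0\le x\le1),\qquad h(x)=1+h(\ln x)\quad(x>1).$$

This function is increasing and unbounded, with $h'(x)\le1/x$ for $x>1$. We write $h_S$ for the largest height in a set $S$ of nodes. At an update, $E$ and $I$ denote the largest heights of the exciting and the inhibiting parents, or $0$ if there are none. A set excites or inhibits another set if all the corresponding edges are present.

**Definition 2 (gadgets).** A *clock of speed* $v\ge1$ is a set of $v+1$ nodes that excite each other. A *comparator* $[S>S']$ is a node excited by $S$ and inhibited by $S'$.

A *trap* with *prey* $S$, *ceiling* $Y$ and *target* $Q\in\{S,Y\}$ consists of the nodes $k=[S>Y]$ and $k'=[k>Y]$, where $k'$ inhibits $S\cup Q$. The target must be a clock with no exciting parents outside itself. The trap *fires* when $k$ is updated to a nonzero value. A firing *succeeds* if the next updates within $\{k,k'\}\cup Y\cup Q$ are $k'$ followed by all of $Q$ in a fixed order.

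Given the past, a firing succeeds with probability

$$p=(2+|Y\cup Q|)^{-(1+|Q|)}.\tag{1}$$

Its outcome is decided by the time the trap fires again. Thus $r$ consecutive firings all fail with probability at most $(1-p)^r$.

Choose $x_0$ such that $h(\exp(\gamma_{i0}+\gamma_{ij}x))\ge h(x)+\frac12$ for all exciting edges and all $x\ge x_0$. Call an update with rate $\lambda$ *lucky* if $\lambda<\min_ie^{\gamma_{i0}}$ or if it returns at least $\max(\lambda,x_0)$. The probability of a lucky update is bounded below by a positive constant.

For a horizon $T$, put $\omega=T^{1/10}$ and $\theta=h(\exp\exp T^3)=O(\log^*T)$.

**Lemma 3.** *For large $T$ and any initial state, the following hold on $[0,T]$ with probability at least $1-\exp(-T^{1/20})$. We then call the trajectory regular.*

- **(R1)** *List the updates of a nonempty set $S$ during an interval $J$, and let $N_S(J)$ count its streaks, that is, maximal blocks of updates of the same node. Then $N_S(J)=(|S|-1)|J|\pm T^{2/3}$.*
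- **(R2)** *Every interval of length $\omega$ contains every sequence of at most $3d+3\theta$ nodes as a block of consecutive lucky updates.*
- **(R3)** *No trap has $\lceil\omega\rceil$ consecutive failed firings.*
- **(R4)** *Every update gives height at most $\max(E,\theta)+1+T^{-2}$.*
- **(R5)** *After time $\omega$, an update with $\max(E,I)\ge\theta$ gives either the value $0$ or height $E+1\pm T^{-2}$. It gives the former if $I\ge E+\frac14$ and the latter if $E\ge I+\frac14$.*

*If the initial values are independent Poisson draws, then (R5) holds from the outset.*

**Proof.** The mean of $N_S(J)$ is $(|S|-1)|J|+O(1)$, and changing one chosen node changes it by at most $2$. So (R1) follows from McDiarmid's inequality and a union bound. Given the past, each block in (R2) has probability $T^{-o(1)}$, and an interval of length $\omega$ offers $T^{1/10-o(1)}$ disjoint attempts. This gives (R2), and (1) gives (R3).

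Next, a draw $X\sim\mathrm{Poi}(\lambda)$ at a node $j$ has the following properties, except with probability $O(e^{-T})$:

1. $|X-\lambda|\le\lambda/2+e^T$.
2. If $\lambda\le e^{-T}$, then $X=0$.
3. If $\lambda\ge e^{4T}$, then $|\gamma_{ij}X+\sum_{l\in S}\gamma_{il}x_l|\ge\lambda^{1/4}$ for every child $i$ of $j$ and every set $S$ of other parents of $i$.

The first two follow from Chebyshev's and Markov's inequalities. The third excludes $O(\lambda^{1/4})$ values, each of probability $O(\lambda^{-1/2})$. By a union bound, assume these properties for all draws. The first implies (R4).

For (R5), note that every node holds a drawn value by time $\omega$. Let $m\ge\exp\exp T^3$ be the largest parent value at an update. By pigeonhole, for some $\mu=m^{10^{-r}}$ with $1\le r\le d$, no parent value lies in $(\mu^{1/10},\mu]$. Among the parents exceeding $\mu$, consider the one drawn last. Its rate was at least $\mu/2$, so by property 3 these parents contribute at least $(\mu/2)^{1/4}$ in absolute value to the log-rate $\xi$. The other terms contribute $O(\mu^{1/10})$. Hence $|\xi|\ge m^c$ for a constant $c>0$.

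If $\xi<0$, the draw is $0$. If $\xi>0$, let $m_+$ be the largest exciting value. Then $m_+^c\le m^c\le\xi=O(m_+)$ and $\ln X=\xi+O(1)$. Therefore

$$\ln\ln\ln X=\ln\ln m_++O(1)\ge T^3-O(1),$$

and $h'(x)\le1/x$ gives $h(X)=E+1+O(T^{-3})$. By the same derivative bound, a height difference of $\frac14$ outweighs any constant factor, so it determines the sign of $\xi$. ∎

From now on, we consider regular trajectories at times when (R5) applies. Every node is updated within time $\omega$. So within that time a comparator reflects any lasting lead of at least $1$, provided the leader has height at least $\theta$. Likewise, a node becomes zero if an inhibitor has such a lead over all its exciting parents. We use these facts without further mention.

**Lemma 4.** *The following hold for $t$ in an interval $J=[t_0,t_1]$.*

*(a) Let $|S|\le v+1$ and $h_S(t_0)\le\ell$. Suppose that the exciting parents of $S$ outside $S$ have height at most $\ell+v(t-t_0)$. Then $h_S(t)\le\ell+v(t-t_0)+O(T^{2/3})$. This part does not need (R5).*

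*(b) Let $S$ be a clock of speed $v$ whose first update in $J$ sees a parent in $S$ of height at least $\ell\ge\theta$. Suppose that its inhibitors are zero or below $\ell+v(t-t_0)-2T^{2/3}$. Then every node of $S$ updated since $t_0$ has height at least*

$$\ell+N_S([t_0,t])-O(\omega)\ \ge\ \ell+v(t-t_0)-O(T^{2/3}).$$

*If the outside exciting parents obey the same condition as the inhibitors, these heights lie within $O(\omega)$ of each other.*

*(c) If the inhibitors of a clock are zero during an interval of length $\omega$, then at some moment in it two nodes of the clock have height at least $\theta$.*

*(d) Let a clock $Q$ of speed $v$ be inhibited only by traps with target $Q$ whose ceilings have height at least $\theta$. Suppose that $h_Q>\theta+2$ throughout $J$. Then each of these traps fires at most $2\omega$ times in $J$, and*

$$h_Q(t)\ge\ell+v(t-t_0)-O(T^{2/3}),$$

*where $\ell$ is the least height in $Q$ at time $t_0$ that is at least $\theta$.*

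**Proof.** (a) Trace a value back through highest exciting parents. Stop at a value present at $t_0$, a node outside $S$, or a height below $\theta$. Successive updates in this chain belong to different streaks. Now apply (R4) and (R1).

(b) By induction and (R5), the $j$th streak gives height at least $\ell+j(1-T^{-2})$, because it sees the value left by the previous streak. Each node was last updated at most $O(\omega)$ streaks ago. Under the additional condition, the node updated last is the highest in $S$, and each new streak raises this height by $1\pm T^{-2}$.

(c) Apply (R2) to a sequence that alternates between two nodes of the clock. The first draw is at least $x_0$, and each further draw gains height $\frac12$.

(d) At a firing, (R5) puts $k$ at least $\frac12$ above both prey and ceiling. If the firing succeeds, $k'$ rises higher still and all of $Q$ becomes zero. This is excluded in $J$, so (R3) bounds the number of firings. The inhibitors of $Q$ are therefore zero outside $O(\omega)$ intervals of length $2\omega$.

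Every update of $Q$ sees another node of $Q$ of height at least $\theta$, since otherwise (R4) would give $h_Q\le\theta+2$. By (R5), the least height in $Q$ that is at least $\theta$ never decreases. By (b), it increases by $N_Q(J')-O(\omega)$ over each uninterrupted interval $J'$. Its total increase is thus at least $N_Q([t_0,t])-O(\omega^2)$, and (R1) completes the proof. ∎

## 4 Programs that Stop from Every Configuration

The sampler can reach every state, including those that encode no valid computation. So we need a program that detects the halting of $M$ regardless of how its memory was initialized.

A *stack machine* has a finite control and several stacks, each holding an infinite string. In one step it reads the top symbols and either halts, or changes its state and pushes or pops at most one symbol on each stack. The next lemma adapts the recursion of Hooper (1966).

**Lemma 5.** *From $M$ one can compute a machine with five stacks with the following properties. If $M$ halts, the stack machine halts within a bounded number of steps from every configuration. Otherwise, it runs forever from some configuration without popping any initial symbol.*

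**Proof.** Two stacks $C_1,C_2$ hold the counters of $M$ in unary. Two further stacks are $L_0,L_1$. We write $|L_a|\le\infty$ for the number of consecutive ones on top of $L_a$. For $a\in\{0,1\}$ and $b=1-a$, the procedure Run($a$) is as follows.

1. Push a separator onto $L_b,C_1,C_2$, and put $M$ in its initial state.
2. While $L_a$ shows a one: call Run($b$), check $L_a$, move a one from $L_a$ to $L_b$, and simulate one step of $M$. Halt if $M$ halts.
3. While $L_b$ shows a one: move it to $L_a$, decrement each nonzero counter, call Run($b$), and check $L_a$.
4. Pop $L_b,C_1,C_2$ and return.

To *check* a stack means to halt unless it shows a one. The main program forever pushes a one onto $L_0$ and calls Run(0). The fifth stack stores the call site and the caller's state of $M$. A return from Run($a$) resumes the main program or a call site of Run($1-a$). An invalid return symbol halts the machine.

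The *budget* of a call is $|L_a|$ on entry. Let $t_M\in\{1,2,\dots,\infty\}$ be the halting time of $M$. A call with finite budget $j$ makes calls only with budgets below $j$. By induction, if $j<t_M$, it returns with all stacks restored. This proves the claim when $t_M=\infty$, starting in the main program with $|L_0|=0$.

Now let $t_M<\infty$. A call with budget at least $t_M$, possibly infinite, halts the machine in line 2. Suppose that some execution is infinite. Then all calls made during it have budgets below $t_M$ and return properly.

Consider the procedure instances inherited from the initial configuration. None is the main program, because its budgets increase. The loop in line 2 ends for the same reason, and the loop in line 3 ends because its budgets are finite and decrease. So infinitely many inherited instances return.

Let $j_r$ be $|L_a|$ when the $r$th of them, with parameter $a$, returns. Its caller checks that the other stack shows a one, and eventually moves the $j_r$ ones there. Hence $j_{r+1}\ge j_r+1$. If $j_r\ge1$, the caller also makes a call with budget at least $j_r-1$. Hence $j_r\le t_M$ for all $r$, a contradiction.

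Finally, the configurations that survive $n$ steps form nested closed subsets of a compact product space. Their intersection is empty, so one of them is empty. ∎

Let $\sigma(z)=\min(1,\max(0,z))$, applied coordinatewise. All norms and distances below use the maximum norm.

**Lemma 6.** *From $M$ one can compute an integer $\Gamma\ge6$ and a map $\Phi(z)=A\sigma(z)+b$ with rational coefficients and the following properties. Put $\zeta=1+\max_i(|b_i|+\sum_j|A_{ij}|)$.*

*(a) If $M$ halts, there are $N$ and $\varepsilon>0$ such that every sequence with $\|z^{n+1}-\Phi(z^n)\|\le\varepsilon$ has $z_1^n\ge\frac32$ for $n\ge N$.*

*(b) Otherwise, there are $\varepsilon>0$ and $z^0$ with $\|z^0\|\le\zeta$ such that every sequence starting at $z^0$ with $\|z^{n+1}-\Phi(z^n)\|\le\varepsilon\Gamma^{-n}$ has $z_1^n\le-\frac12$ for all $n$.*

**Proof.** Number the symbols and the states of the stack machine within $\{0,\dots,\kappa-1\}$, and put $B=2\kappa+1$. Pushing $a$ is encoded by $x\mapsto(x+2a+1)/B$, which maps $[0,1]$ onto an interval $I_a$. Popping is the inverse map. An infinite string is encoded by the point in the corresponding nested intervals, and the control state $a$ by the midpoint of $I_a$. Configurations thus become points in $[0,1]^6$.

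Each nonhalting combination of a state and top symbols gives a box $Q$ on which one step is an affine map $\Psi_Q$. Distinct boxes are at least $1/B$ apart. Let $Q^\circ$ be $Q$ shrunk by $1/(2B^2)$ on each side, and define

$$\Psi(x)=\sigma\Big(\sum_Q\sigma\big(\sigma(\Psi_Q(x))-B\,\mathrm{dist}(x,Q)\big)\Big),\qquad f(x)=\sigma\big(2B^2\min_Q\mathrm{dist}(x,Q^\circ)\big).$$

Then $\Psi=\Psi_Q$ on $Q$. The flag $f$ is $0$ on every $Q^\circ$ and $1$ outside the boxes.

On a bounded domain, $\max(u,v)=v+C\sigma((u-v)/C)$ for large $C$. So $(\Psi,f)$ is computed by a layered circuit of $\sigma$-gates with rational weights. Feed the output $\Psi$ back into the input, and let $\Phi$ update the arguments of all gates simultaneously. This runs one copy of the iteration of $\Psi$ per layer. Add an *alarm* coordinate with the update $z_1\mapsto-1+3\sigma(z_1)+3f$, where $f$ is the value of the flag gate.

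(a) Take any $x\in[0,1]^6$, decode its stack coordinates as far as possible, and extend the strings arbitrarily. As long as the orbit of $x$ stays in the boxes, it follows the execution from this configuration. By Lemma 5, it leaves them within a bounded number of steps, and then $f=1$. The alarm then rises to at least $2$. Since $\Phi$ is Lipschitz, a sequence with small errors has $z_1^N\ge\frac32$ for a suitable $N$. This persists because $z_1\ge1$ implies $\Phi(z)_1\ge2$.

(b) Set the alarm to $-1$. Put the code of the nonhalting configuration, with flag $0$, into the output layer, and fill the other layers by propagating it. Exact codes lie at least $B^{-2}$ inside their boxes. A push divides the error of a stack coordinate by $B$, and a pop multiplies it by $B$. No initial symbol is popped, so an error made at machine step $n$ is never amplified by more than $B^n$. With $\Gamma=2B$, the accumulated error is $O(\varepsilon\sum_n2^{-n})$. For small $\varepsilon$, induction shows that all copies stay in the sets $Q^\circ$ and that the alarm stays at $-1+O(\varepsilon)$. ∎

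## 5 Negative Result on Convergence for Poisson DNs

We now build an *engine* that applies $\Phi$ once between the times $s$ and $Rs$. Its signals have heights of order $s$, while its errors are of order $s^{2/3}$, so it becomes more accurate as it runs. When the alarm is on, a further clock tries to bring the whole network down.

Write $A^\pm_{ij}=\max(\pm A_{ij},0)$ and put

$$R=\Gamma^3+1,\qquad\delta=\frac1{2R\zeta},\qquad q=1+\frac2R,\qquad c_i=\frac4R+\delta\Big(b_i-1-\sum_jA^-_{ij}\Big).$$

Then $3.5/R\le c_i\le4.5/R$. Choose a positive integer $\rho$ that makes $\rho q$, all $\rho c_i$ and all $2\rho A_{ij}$ integers. The engine consists of the parts below, including the comparators and the trap named in the table.

| Part | Type | Also excited by | Inhibited by |
|---|---|---|---|
| $P$ | clock of speed $\rho$ | | |
| $Y_a$, $a\in\{2,2+\delta,3,4,R\}$ | clock of speed $\varphi(1-1/a)$ | | |
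| $F$ | clock of speed $\varphi$ | | a trap with prey and target $F$ and ceiling $Y_R$ |
| $W$ | clock of speed $w$ | | $[Y_3>F]$, $[F>Y_4]$ |
| $D_i$ | clock of speed $\rho c_i$ | its boosters | $[Y_2>F]$ |
| boosters $(i,j)$ of $D_i$ | $2\rho\lvert A_{ij}\rvert$ nodes | $D_i$ and all its other boosters | $[Y_2>F]$, $[F>Y_{2+\delta}]$, and $[P>U_j]$ if $A_{ij}>0$ or $[U_j>P]$ if $A_{ij}<0$ |
| $U_j$ | clock of speed $\rho q$ | $D_j$ | $W$ |
| $g$ | one node | $U_1$ | $[F>Y_{2+\delta}]$ |

We call $P$ and the $Y_a$ *rulers*. The nodes of the $U_j$, the $D_i$ and the boosters are *data nodes*. With $n_1$ data nodes, take $w=10n_1$, and choose an integer $\varphi\ge4w$ that makes all ruler speeds integers. Let $n_E$ be the number of nodes in the engine.

To complete the signed graph, we add three things:

- a clock $Z$ of speed $v_Z=n_E+2$;
- a clock $H$ of speed $v_H\ge v_Z$, excited by $g$ and inhibited by $P$;
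- two traps $(k_E,k'_E)$ and $(k_H,k'_H)$ with ceiling and target $Z$, whose prey are the entire engine and $H$, respectively.

By (1), the success probability $p$ of these two traps does not depend on $v_H$. We choose $v_H$ so large that

$$(1-p)^r\le(R+1)^{-2}\qquad\text{for }r=\lfloor\delta v_H/(10v_Z)\rfloor.\tag{2}$$

None of these choices depends on the magnitudes of the coefficients $\gamma_{ij}$.

The clock $U_j$ stores the number $z_j$ by following the line

$$u(t;s,z_j)=\rho\Big(qt-\frac2R(2+\delta-\delta z_j)s\Big).$$

This line crosses the line $\rho t$ of the ruler $P$ at time $(2+\delta-\delta z_j)s$. During the *reading window* $[2s,(2+\delta)s]$, it therefore lies above $\rho t$ for exactly $\delta s\,\sigma(z_j)$ units of time.

Given a tolerance $\eta$, call a time $s$ a *start* if at that time $h_F\le\eta$, $h_W\le ws+\eta$, and the data nodes have height at most $n_1s+\eta$. The start *carries* $z$, where $\|z\|\le\zeta$, if in addition:

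- $W$ and $g$ are zero;
- the $D_i$ and the boosters have height at most $\rho s/2$;
- every node of $U_j$ has height within $\eta$ of $u(s;s,z_j)$.

**Lemma 7.** *There is a constant $C$ with the following property. Consider a regular trajectory and a start $s$ with $T^{2/3}\le\eta\le s/C$ and $2Rs\le T$. Suppose that during $[s,2Rs]$ the node $k'_E$ is zero, or its edges into the engine are deleted, and every node of a ruler of speed $v$ has height $vt\pm\eta$. Then there is a start $s'=Rs+O(\eta)$ that carries some $z'$.*

*If $s$ carries $z$, then $z'=\Phi(z)+O(\eta/s)$. In this case $g$ has height at most $u(t;s,z_1)+O(\eta)$ until time $(2+\delta)s+O(\eta)$ and is zero from then until $s'$. On $[2s,(2+\delta/2)s]$ its height is $u(t;s,z_1)\pm O(\eta)$.*

**Proof.** All heights and switching times below are understood up to $O(\eta)$. There are boundedly many switches. During each, (R4) allows a rise of only $O(\eta)$ above the exciting sources. Taking $C$ large makes all gaps of order $s$ exceed these errors.

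*The timer.* By Lemma 4(a), $F$ stays below $Y_R$ until time $Rs$. Its trap is therefore zero from time $s+2\omega$ until then. By Lemma 4(a–c), all nodes of $F$ follow $\varphi(t-s)$.

Let $s'$ be the first time after $2s$ with $h_F\le\theta+2$. Until $s'$, Lemma 4(a,d) keeps $h_F$ on this line and allows at most $2\omega$ firings. Once $F$ is above $Y_R$ by at least $1$, the trap fires in every interval of length $\omega$. As $\omega^2=o(\eta)$, we get $s'=Rs+O(\eta)$.

The line of $F$ crosses that of $Y_a$ at time $as$. So $[Y_a>F]$ is on before $as$ and zero afterwards, and the reverse holds for $[F>Y_a]$. When on, these comparators have height at least $\varphi t/2$. By Lemma 4(a), the data nodes and $W$ have heights at most $n_1t$ and $wt$. Hence these comparators, when on, set everything that they inhibit to zero.

*The accumulators.* Each $D_i$ and its boosters are cleared at the start and stay zero until $2s$. Then $D_i$ starts by Lemma 4(c), and it is not inhibited again before $s'$. Its boosters are zero outside the reading window. By Lemma 4(a,b), after that window $D_i$ follows

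$$\rho c_i(t-2s)+2\rho\delta s\,\beta_i\qquad\text{for some }0\le\beta_i\le\sum_j|A_{ij}|.\tag{3}$$

Throughout $[2s,s']$, it and its boosters stay below $\rho t/3$.

*Reading.* Suppose that $s$ carries $z$. Until $3s$, the clock $W$ has height $O(\eta)$, and $D_j$ is well below $u(t;s,z_j)\ge3\rho t/4$. So $U_j$ follows this line by Lemma 4(a,b). This proves the claims about $g$.

The crossings of the $U_j$ with $P$ divide the reading window into boundedly many intervals. In each, a comparator between $U_j$ and $P$ is either zero or has height at least $\rho t$. The inhibited boosters are therefore zero. The others, together with $D_i$, form a clock whose speed is $\rho c_i$ plus their number. Across a crossing, Lemma 4(b) applied to $D_i$ alone preserves the lower bound. Adding up the intervals gives

$$\beta_i=\sum_j\big(A^+_{ij}\sigma(z_j)+A^-_{ij}(1-\sigma(z_j))\big)+O(\eta/s).\tag{4}$$

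*Writing.* This step applies to every start. The clock $W$ is zero before $3s$, follows $w(t-3s)$ until $4s$, and is then zero until $s'$. From time $3.5s$ until it is cleared, it has height at least $5n_1s$. This is above all data nodes, so it clears every $U_i$. At time $4s$, each $U_i$ is lifted to the height of $D_i$, and then proceeds at its own, greater speed $\rho q$. Substituting $c_i$ into (3) shows that it follows

$$\rho\big(qt-2(2+\delta-\delta\tilde z_i)s\big)=u(t;Rs,\tilde z_i),\qquad\tilde z_i=b_i-\sum_jA^-_{ij}+\beta_i.$$

We have $\|\tilde z\|\le\zeta-1$. If $s$ carries $z$, then (4) gives $\tilde z=\Phi(z)+O(\eta/s)$.

Define $z'_i$ by $u(s';s',z'_i)=h_{U_i}(s')$. Then $z'=\tilde z+O(\eta/s)$. By the last part of Lemma 4(b), the nodes of $U_i$ lie within $O(\omega)\le\eta$ of each other. The remaining conditions were shown above, so $s'$ carries $z'$. ∎

**Proof of Theorem 1.** *Case 1: $M$ does not halt.* Delete the edges from $k'_E$ into the engine. We will show that $k'_E$ stays zero with positive probability, and on this event the deletion changes nothing.

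Start the sampler at a large time $s_0$ with independent Poisson values. Choose the rates so that each ruler and $Z$ have height equal to their speed times $s_0$, and $U_j$ has height $u(s_0;s_0,z_j^0)$, with $z^0$ from Lemma 6(b). All other nodes are zero. With positive probability, the initial heights are correct within $1$ and the trajectory is regular for all horizons $2^ns_0$, $n\ge1$. Assume this event.

For a start $s$, use a horizon between $2Rs$ and $4Rs$. Summing the errors of Lemma 4(a,b) over geometrically growing intervals shows that the rulers stay within $O(t^{2/3})$ of their lines. So Lemma 7 applies repeatedly with $\eta=O(s^{2/3})$. It yields starts $s_n\ge(R-1)^ns_0$ carrying vectors $z^n$ with

$$\|z^{n+1}-\Phi(z^n)\|=O(s_n^{-1/3})=O(s_0^{-1/3}\Gamma^{-n}).$$

For large $s_0$, Lemma 6(b) gives $z^n_1\le-\frac12$ for all $n$. Hence $g$ is always far below $P$, and $H$ stays zero.

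As long as $k'_E$ and $k'_H$ are zero, $Z$ has height $v_Zt-O(t^{2/3})$ or more, while the engine has height at most $n_Et+O(t^{2/3})$. So no node of the two traps can be the first to become nonzero. Thus $h_Z\to\infty$ with positive probability, and the chain is transient.

*Case 2: $M$ halts.* Let $V(x)=\max_ih(x_i)$. Start in any state with large $V_0=V(x)$, and put $T=KV_0$ for a constant $K$ chosen below. Let $\tau$ be the first time with $V\le V_0/8$, capped at $T$. We claim that

$$\mathbb E\,V(x(\tau))\le V_0/2.\tag{5}$$

Consider a regular trajectory, and first suppose that $h_Z\le\theta+2$ at some time in $[\omega,T-\omega]$. During the next $\omega$ units of time, $h_Z$ is at most some $\ell=O(\omega)$ with $\ell\ge\theta$. By (R2), this interval contains the block

$$k_E,\ k'_E,\ \text{the engine},\ k_E,\ k'_E,\ k_H,\ k'_H,\ H,\ k_H,\ k'_H.$$

If the engine has height at least $\ell+1$, the first half of the block clears it. Otherwise it ends at height at most $\ell+O(1)$ by (R4). The same alternative then applies to $H$, and the trap nodes are updated last in each half. So $V$ falls to $O(\omega)\le V_0/8$.

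Suppose instead that $h_Z>\theta+2$ throughout $[\omega,T-\omega]$. Lemma 4(d) gives $h_Z\ge v_Zt-O(T^{2/3})$. By Lemma 4(a), the engine has height at most $V_0+n_Et+O(T^{2/3})$. Hence $k'_E=0$ on $[2V_0,T-\omega]$. On this interval, Lemma 4(a–c) puts the rulers within $\eta=C_0V_0$ of their lines. It also gives the bounds on $W$ and the data nodes required of a start. The constant $C_0$ does not depend on $K$, provided that $V_0$ is large.

Let $t_1=C_1\eta$ for a large constant $C_1$. There is a start $s_0\in[t_1,2Rt_1]$. Otherwise, Lemma 4(d) would put $F$ above $Y_R$ throughout $[1.5Rt_1,2Rt_1]$, contradicting its bound on the number of firings.

Lemma 7 now yields starts $s_n\le(R+1)^ns_0$ carrying vectors $z^n$ for $n\ge1$. We use those with $2Rs_n\le T/2$. The errors are $O(1/C_1)$, so Lemma 6(a) gives $z_1^n\ge\frac32$ for $n>N$. Thus there are at least $\log_{R+1}(K/K_1)$ starts with the alarm on, where $K_1$ depends on neither $K$ nor $V_0$.

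After such a start $s$, the node $g$ is $\Omega(s)$ above $P$ throughout $[2s,(2+\delta/2)s]$, while $h_Z\le4v_Zs$. The trap on $H$ must fire in every subinterval of length $5v_Zs/v_H$. Otherwise, $k'_H$ would become zero, $g$ would lift $H$ above $P$, and by Lemma 4(b) the clock $H$ would pass $Z$ and cause a firing. Hence there are at least $r$ firings for each such start.

Since $Z$ survives, all firings of this trap in $[\omega,T/2]$ fail. By (2), a regular trajectory on which $Z$ survives therefore has probability at most $(K_1/K)^2$. On it, $V\le3dT$ by (R4). For large $K$, its contribution to the left side of (5) is at most $3dK_1^2V_0/K\le V_0/8$.

It remains to handle irregular trajectories. A draw $X$ with rate $\lambda$ satisfies

$$h(X)\le h(\lambda+1)+\frac X{\lambda+1}\le V+O(1)+\frac X{\lambda+1}.$$

So the increase of $V$ in one update has bounded second moment, and $\mathbb E\,V(x(\tau))^2=O(T^2)$. By Cauchy–Schwarz and Lemma 3, irregular trajectories contribute $o(V_0)$. This proves (5) for all $V_0$ above some threshold $V_*$.

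Iterating (5) by the strong Markov property, the expected time to reach the finite set $\{V\le V_*\}$ is at most $\sum_nK2^{-n}V_0=2KV_0$. The expectation of $V$ after one update is finite, so the return time to this set has finite mean. An irreducible chain with this property is positive recurrent. ∎

## 6 Why Training on Count Data does not Help

One might hope that the networks of Theorem 1 never arise from data. But only their signs matter, and training can produce these signs.

**Corollary 8.** *Given a directed graph and a data set with entries in $\{0,1\}$, it is undecidable whether the maximum pseudo-likelihood Poisson DN on this graph converges, even if the maximizer is promised to exist and be unique.*

**Proof.** In our construction, edges in opposite directions between two nodes always have the same sign. So there is a symmetric matrix $(s_{ij})$ that contains the sign of every edge and is zero on nonadjacent pairs. Put $\chi_i=2x_i-1$. For an integer $m>d^2$, include each $x\in\{0,1\}^d$ in the data exactly $m+\sum_{i<j}s_{ij}\chi_i\chi_j$ times.

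The empirical score equations of node $i$ are $\mathbb E(x_i-\lambda_i)=0$ and $\mathbb E(x_i-\lambda_i)\chi_j=0$ for each parent $j$. As $m\to\infty$, the data become uniform. In that limit the solution is $\lambda_i\equiv\frac12$, and the Hessian is nonsingular. We have $\mathbb Ex_i\chi_j=s_{ij}/(2m)$, while $\mathbb E\lambda_i\chi_j=\gamma_{ij}/4$ to first order. The implicit function theorem gives a solution with

$$\gamma_{ij}=2s_{ij}/m+O(m^{-2}).$$

It is the unique optimum by strict convexity of the loss, and it has the required signs for large $m$.

The score equations are polynomial in the variables $e^{\gamma_{ij}}$ and $e^{\gamma_{i0}}$. Whether they have a solution with the required signs is thus a first-order statement about the reals, which is decidable (Tarski, 1951). So we can search for a suitable $m$ and apply Theorem 1. ∎

The same networks converge or diverge under any approximate fit that preserves their signed graphs, whether it comes from a coreset or from the full data. A promise of convergence does not yield a usable running time either.

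**Corollary 9.** *There is no computable function $t(d)$ such that every convergent Poisson DN on $d$ variables, with coefficients in $\{-1,0,1\}$ and zero intercepts, is within total variation distance $\frac14$ of its stationary distribution after $t(d)$ updates from the zero state.*

**Proof.** Let $\pi_n$ be the law after $n$ updates. It is computable to any accuracy. If such a function existed, every convergent network would satisfy $\|\pi_n-\pi_{t(d)}\|_{TV}\le\frac12$ for all $n\ge t(d)$. For a transient network, this distance tends to $1$. We could then decide halting by running $M$ while searching for an $n$ at which the distance exceeds $\frac34$. ∎

Convergence can still be enforced by restricting the structure.

**Proposition 10.** *A Poisson DN with no directed cycle of exciting edges converges.*

**Proof.** Order the nodes so that exciting parents come first. From any state, the next $d$ updates follow this order with probability $d^{-d}$. If all earlier draws in this block were zero, the rate of node $i$ is at most $e^{\gamma_{i0}}$. So the block ends in the zero state with a probability bounded below independently of the initial state. The return time to zero therefore has finite mean. ∎

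## 7 Conclusions

We asked whether the conditionals of a Poisson DN define a joint distribution through the unordered Gibbs sampler, and proved that this is undecidable. The result is insensitive to the magnitudes of the coefficients and applies to networks trained on data. Consequently, every decidable condition that guarantees convergence, such as that of Proposition 10, must exclude some convergent networks.

Our networks are large, and the theorem concerns their long-run behavior. It does not rule out that short runs are useful in applications. It also leaves open the sampler with a fixed update order, networks with a fixed number of variables, and networks in which $\gamma_{ij}$ and $\gamma_{ji}$ are always both positive, both negative or both zero. A practical next step is to find broad classes with guaranteed convergence that can still be trained on massive count data.
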